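# Flatness and Generalization on Every Distribution: The Zeros of the Activation Decide

Claude

*Autonomous unpublished manuscript*

## Abstract

Known proofs that flat interpolators generalize rely on strong assumptions about the inputs, and ReLU networks have flat interpolators that merely memorize. We determine when no assumption is needed. For two-layer networks of unrestricted width, with flatness measured by the trace of the Hessian, the answer depends only on a count $Z$ of the zeros of the activation. If $Z\le1$, as for leaky ReLU, ELU and tanh, all flat interpolators generalize on every distribution on $\mathbb R^d\times\mathbb R$ from $\tilde\Theta(d)$ samples. If $2\le Z<\infty$, the sample complexity is polynomial in $d$ and at least quadratic. If $Z=\infty$, as for ReLU, GELU and the sigmoid, no sample size suffices. For $Z\le 1$ we also show that SGD with non-vanishing random step sizes almost surely cannot converge to a smooth interpolator that fails to generalize, once $n$ is large enough. Finally, for $c$-homogeneous activations, the orderwise flattest interpolators have worst-case sample complexity $\tilde\Theta(d^{\max\{1,c/2\}})$, unless the activation vanishes on a half-line, in which case it is infinite.

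## 1 Introduction

An overparameterized network has many interpolators. A standard account of why training finds a good one is that it finds a flat one, and that flat interpolators generalize (Hochreiter and Schmidhuber, 1997). Dinh et al. (2017) objected that rescaling the weights changes flatness without changing the function. Vardhan, Taheri and Mazumdar (2026) answered that, for two-layer homogeneous networks on Gaussian multi-index data, interpolators of orderwise minimal Hessian trace still generalize.

There is equally firm evidence on the other side. Wen et al. (2023) construct flattest ReLU interpolators that spend one neuron on each example and learn nothing. Vardhan et al. close by asking for necessary and sufficient conditions that explain both kinds of result. They also ask for guarantees that hold for all flattest interpolators at once.

So far, the positive and negative results have been reconciled mainly through the geometry of the data. We ask whether the dependence on the data can be removed.

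> **Q1:** *For which activations does flatness imply generalization on every distribution and at every width?*

> **Q2:** *When it does, how many samples are needed?*

We allow arbitrary biases, and we assume no bound on the weights, the inputs or their moments.

### 1.1 Main Contributions

**The zeros of the activation decide.** Let $Z(\sigma)$ count the zeros of the activation $\sigma$ with multiplicity. A zero at $\pm\infty$, or a one-sided zero like that of ReLU, counts as infinitely many (Def. 1).

**Informal Theorem 1 (Thms. 1–3).** *The number of samples after which all flat interpolators generalize, on every distribution, is as follows.*

| Zero count | Samples | Examples |
|---|---|---|
| $Z\le1$ | $\tilde\Theta(d)$ | leaky ReLU, absolute value, ELU, SELU, tanh, GELU $-\,0.1$ |
| $2\le Z<\infty$ | between $\Omega(d^2)$ and $d^{O(Z)}$ | $\log\cosh t$, $t-\tanh t$, GELU $+\,0.1$ |
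| $Z=\infty$ | infinite, even for $d=2$ | ReLU, GELU, SiLU, softplus, sigmoid |

The three shifts of GELU generate the same functions, yet they fall in three different classes. The classification is therefore not about expressive power.

**SGD inherits the guarantee.** The next result concerns the nonlinear dynamics, from almost every initialization.

**Informal Theorem 2 (Thm. 4).** *Let $\sigma$ be analytic with $Z\le1$, and run SGD with random step sizes of order $\eta$. If $n\gg d/\eta^2$ up to logarithms, then almost surely any interpolator to which SGD converges generalizes, whatever the width.*

**Homogeneous networks.** For the activations of Vardhan et al., we determine when their notion of "flattest" works on every distribution.

**Informal Theorem 3 (Thm. 5).** *For a $c$-homogeneous activation, the orderwise flattest interpolators need $\tilde\Theta(d^{\max\{1,c/2\}})$ samples in the worst case if the activation vanishes only at $0$. Otherwise no sample size suffices.*

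### 1.2 Comparison to Related Works

The guarantee of Vardhan et al. (2026) concerns Gaussian inputs and one model at a time. It controls the squared loss, whereas we control the probability of an error larger than $\gamma$. Without distributional assumptions, the squared loss cannot be controlled even in linear regression.

Wu and Su (2023) bound the path norm by the Hessian trace for bias-free ReLU networks on spherical inputs, and leave anisotropic inputs open. Ding et al. (2024) treat quadratic networks with Gaussian inputs. Miyagawa (2026) assumes that most test mass lies near the training points. For ReLU networks with biases, Qiao et al. (2024) and Liang et al. (2025a,b) obtain rates that deteriorate with the dimension, and the last paper observes that no distribution-free bound is possible. Those three papers use the largest Hessian eigenvalue. Our lower bound for ReLU is the construction of Wen et al. (2023), which we extend to every activation with $Z=\infty$. We know of no earlier characterization of the activations for which flatness suffices.

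For SGD, Wu and Su (2023) show that mean-square stability of the linearized dynamics forces the trace to be at most $2/\eta$. Chemnitz and Engel (2024) show, under non-degeneracy conditions, that convergence is governed by a Lyapunov exponent, which is a weaker constraint. Our SGD theorem assumes neither mean-square stability nor independence of the gradients.

The proofs borrow several tools:

- the randomized margin argument of Schapire et al. (1998) and Maurey's sampling (Barron, 1993; see also Daniely and Granot, 2019);
- linear sketches (Alon et al., 1999; Charikar et al., 2002; Indyk, 2006);
- barycentric spanners (Awerbuch and Kleinberg, 2004).

The exponent $\max\{1,c/2\}$ also governs embeddings of subspaces of $L_c$ (Bourgain et al., 1989).

**Organization.** Section 2 gives the setup. Sections 3 and 4 state the lower and upper bounds, and Section 5 treats homogeneous activations. Section 6 outlines the arguments and Section 7 concludes. Complete proofs are in the appendices.

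## 2 Setup

**Notation.** Constants $C$ depend only on $\sigma$ and may change from line to line. The symbol $\asymp$ hides such constants, and $\tilde O,\tilde\Theta$ also hide logarithms. We write $t_\pm=\max\{\pm t,0\}$ and assume $n,d\ge2$. Suprema over classes are assumed measurable.

**Data, Model & Losses.** The sample $S=\{(x_i,y_i)\}_{i\le n}$ is drawn i.i.d. from an arbitrary distribution $P$ on $\mathbb R^d\times\mathbb R$, and $\hat P$ is its empirical measure. A network of width $m$ with weights $w=(a_j,\theta_j,b_j)_{j\le m}$ computes
$$h(w,x)=\sum_{j=1}^m a_j\sigma(u_j(x)),\qquad u_j(x)=\langle\theta_j,x\rangle+b_j .$$
It is an *interpolator* if $F_S(w)=\frac1{2n}\sum_i(h(w,x_i)-y_i)^2$ vanishes. Its test error is
$$\operatorname{err}_\gamma(w)=P\big(|h(w,x)-y|>\gamma\big).$$

**Activations & Zeros.** Except in Section 5, we make the following assumption. Every activation in the table satisfies it.

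**Assumption 1 (Regular Activation).** *The function $\sigma$ is continuous and non-constant. The line is a finite union of closed intervals, on each of which $\sigma$ is monotone and agrees with a function analytic near that interval. Each of the two ends $\pm\infty$ is of one of two types.*

- *Linear: near that end, $|\sigma'|$ lies between two positive constants.*
- *Saturating: $\sigma$ has a finite limit $\sigma_\infty$, and $|\sigma-\sigma_\infty|\le C|\sigma'|$ near that end.*

At a zero of $\sigma$, let $k_-,k_+\in\{1,2,\dots,\infty\}$ be the orders of vanishing of the left and right power series.

**Definition 1 (Zero Count).** *A zero is **balanced of order $k$** if $k_-=k_+=k<\infty$ and the two series agree through degree $2k-2$. Set $Z(\sigma)=\infty$ if some zero is not balanced, or if $\sigma$ tends to $0$ at one end. Otherwise $Z(\sigma)$ is the sum of the orders of the zeros, which is finite.*

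A zero with two nonzero one-sided slopes is balanced of order one, even at a kink. An isolated zero at which $\sigma$ is analytic is also balanced.

### 2.1 Flatness and Its Sample Complexity

Taking $\sigma'$ to be the right derivative at kinks, define
$$\Upsilon(w,x)=\|\nabla_wh(w,x)\|^2=\sum_{j}\Big[\sigma(u_j(x))^2+a_j^2\,\sigma'(u_j(x))^2(1+\|x\|^2)\Big],\qquad \Upsilon(w)=\frac1n\sum_{i}\Upsilon(w,x_i).$$
At an interpolator whose training preactivations avoid the kinks, $\Upsilon(w)=\operatorname{tr}\nabla^2F_S(w)$.

**Definition 2 (Sample Complexity of Flatness).** *For $B\ge1$ and $\varepsilon\in(0,\frac12)$, let $n_\sigma(d,B,\varepsilon)$ be the least $n_0\le\infty$ with the following property. For every $n\ge n_0$ and every $P$, with probability at least $0.9$, all interpolators of all widths with $\Upsilon(w)\le B$ satisfy $\operatorname{err}_\varepsilon(w)\le\varepsilon$.*

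## 3 Additional Zeros Create Bad Flat Interpolators

**Theorem 1 (Lower Bounds).** *There is a constant $B_\sigma$ such that, for all $B\ge B_\sigma$,*
$$n_\sigma(d,B,\varepsilon)\ \ge\ \begin{cases}d/2&\text{always},\\ d(d-1)/4&\text{if }Z(\sigma)\ge2,\\ \infty&\text{if }Z(\sigma)=\infty.\end{cases}$$
*If $Z(\sigma)=\infty$, then for every $M$ there are $M$ points in the unit disc on which every labeling with values in $[0,1]$ is fit by a network with $\Upsilon(w,x)\le B_\sigma$ at all $M$ points.*

Thus, when $Z=\infty$, a bound on flatness does not limit capacity at all.

## 4 Flat Interpolators Generalize When the Zero Count Is Finite

The upper bound needs the network to be accurate and flat on only most of the sample.

**Theorem 2 (Flat Networks Generalize).** *Let $Z=Z(\sigma)<\infty$, $1\le\mu\le s$ and $\gamma,\delta\in(0,1]$. Put $\Gamma=\mu sd$ if $Z\le1$, and $\Gamma=s^2d^{6Z}$ otherwise. For every $P$, with probability at least $1-\delta$, all networks of all widths with $\min_i\Upsilon(w,x_i)\le\mu$ satisfy*
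$$\operatorname{err}_{2\gamma}(w)\le 2\hat P\Big(|h(w,x)-y|>\gamma\ \text{ or }\ \Upsilon(w,x)>s\Big)+C\,\frac{\Gamma\gamma^{-2}\log^3n+\log(1/\delta)}{n}.$$

Together with Theorem 1, this answers **Q1** and **Q2**.

**Theorem 3 (Classification).** *Let $B\ge B_\sigma$. Then $n_\sigma(d,B,\varepsilon)$ is finite if and only if $Z(\sigma)<\infty$. More precisely,*
$$\begin{aligned}Z\le1:&\qquad d/2\le n_\sigma\le\tilde O(B^2d/\varepsilon^4),\\ 2\le Z<\infty:&\qquad d(d-1)/4\le n_\sigma\le\tilde O(B^2d^{6Z}/\varepsilon^5).\end{aligned}$$
*If $Z\le1$, then for any $B\ge1$ and $\gamma\in(0,1]$, with probability at least $1-\delta$, all interpolators with $\Upsilon(w)\le B$ satisfy*
$$\operatorname{err}_\gamma(w)\le \frac{CB}{\gamma}\sqrt{\frac{d\log^3n}{n}}+\frac{C\log(1/\delta)}n.\tag{1}$$

We next apply Theorem 2 to SGD,
$$w_{t+1}=w_t-\eta_t\big(h(w_t,x_{i_t})-y_{i_t}\big)\nabla_wh(w_t,x_{i_t}).$$
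Here $i_t$ is uniform on $\{1,\dots,n\}$ and $\eta_t$ is uniform on $[\eta/2,\eta]$, all independent of each other and of $w_0$. Call an interpolator *smooth* if $\sigma$ is analytic at every $u_j(x_i)$. For analytic activations such as tanh, every interpolator is smooth.

**Theorem 4 (SGD Cannot Converge to a Bad Interpolator).** *Let $Z(\sigma)\le1$ and $\eta,\gamma\in(0,1]$, and suppose that $R=\eta^2\gamma^2n/(d\log^3n)\ge2$. With probability at least $1-\delta$ over $S$, the following holds for every width and every initial law with a density. Almost surely, if SGD converges to a smooth interpolator $\bar w$, then*
$$\operatorname{err}_\gamma(\bar w)\le \frac{C}{\log R}+\frac{C\log(1/\delta)}{n}.$$

The initial law may be chosen adversarially after seeing the sample. If the limit is also linearly stable in the sense of Wu and Su (2023), then (1) applies with $B=2/\eta$ and gives a polynomial rate.

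## 5 Flattest Interpolators of Homogeneous Networks

Now let $\sigma(t)=c't_+^c+c''t_-^c$, with $c\ge1$ and $(c',c'')\ne(0,0)$. This family contains that of Vardhan et al. (2026). For $c>1$, widening and rescaling make any network arbitrarily flat, so flatness must be compared at a fixed width.

Let $\Upsilon^\star$ be the infimum of $\Upsilon$ over interpolators of width $m$. Call an interpolator of that width *$\kappa$-flattest* if $\Upsilon(w)\le\kappa\Upsilon^\star$. Suppose the inputs lie in the unit ball and the labels come from a teacher network,
$$y=\sum_{l=1}^{m^\star}a_l^\star\sigma(u_l^\star(x)),\qquad \sum_l|a_l^\star|\,\big(\mathbb E|u^\star_l(x)|^{2c}\big)^{1/2}\le B .$$
Define $n^\star_\sigma(d,B,\kappa,\varepsilon)$ as in Definition 2, but over these distributions and over the $\kappa$-flattest interpolators of all widths $m\ge2m^\star$.

**Theorem 5 (Flattest Homogeneous Interpolators).** *Let $B$ and $\kappa$ exceed a constant depending on $\sigma$, and put $\beta=\max\{1,c/2\}$. If $c'c''=0$, then $n_\sigma^\star=\infty$. Otherwise,*
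$$C^{-1}(d/\log d)^{\beta}\ \le\ n^\star_\sigma(d,B,\kappa,\varepsilon)\ \le\ (\kappa B/\varepsilon)^{C}\,d^{\beta}\log^3d .$$

The teacher may be arbitrarily wide. The lower bound is attained on a constructed distribution, and particular distributions may need fewer samples.

## 6 Proof Sketches

**Proof Sketch of Thm. 2.** We attach to each network a randomized test from a small family. It accepts examples on which the network is flat and accurate, and rejects examples on which the network is inaccurate. A VC bound for the tests then gives the theorem.

Suppose $Z=1$. Flatness at a single point splits the neurons into a few arbitrary ones and a remainder with bounded $\sum a_j^2$. Sampling approximates the remainder at every $x$ where the energy $\sum_j\sigma(u_j(x))^2$ is small. The main difficulty is to know that this energy is small on unseen inputs. Even for leaky ReLU, it is comparable to an arbitrary positive semidefinite quadratic form, which has order $d^2$ parameters. We test it with a sketch made of a few random linear combinations of the preactivations, each with only $d+1$ parameters.

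For larger finite $Z$, we subtract a polynomial from $\sigma$ so that the difference is $O(|\sigma\sigma'|)$ near every zero. This is where balancedness is used.

**Proof Sketch of Thms. 4 and 5.** Near a sharp interpolator, SGD expands volume, so only a null set of trajectories can stay there. For homogeneous activations with $c>1$, flatness bounds the sum of the neurons' empirical $L_p$ norms, where $p=2c/(c+1)>1$. Clipped neurons then generalize from $O(d)$ samples, and the tails removed by clipping account for the term $d^{c/2}$.

## 7 Conclusion

For two-layer networks with regular activations, the zeros of the activation decide whether flatness is a distribution-free explanation of generalization. Several questions remain.

**The middle class:** We do not determine the exact exponent of $d$ when $2\le Z<\infty$.

**Other architectures:** Assumption 1 excludes polynomially saturating activations such as $\arctan$. We prove nothing about deeper networks.

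**Convergence:** Theorem 4 restricts where SGD can converge. It does not show that SGD converges.

## A Preliminaries

### A.1 Standard Facts

A family of sets has *entropy* at most $H$ if it cuts at most $e^H$ different subsets out of any $2n$ points. Besides textbook Rademacher bounds, we use four results.

**(F1)** (Anthony and Shawe-Taylor, 1993.) With probability at least $1-\delta$, every set $A$ in a family of entropy at most $H$ satisfies $P(A)\le2\hat P(A)+4(H+\log(4/\delta))/n$.

**(F2)** (Warren, 1968; Pollack and Roy, 1993.) Any $q$ polynomials of degree at most $D$ in $r$ real variables realize at most $(CqD)^r$ sign vectors in $\{-,0,+\}^q$.

**(F3)** (Srebro et al., 2010, Thm. 1.) Let $\phi:\mathbb R\to[0,b]$ have a $\Lambda$-Lipschitz derivative, and let $\mathcal F$ have worst-case Rademacher complexity $\mathcal R_n$. With probability at least $0.99$, all $f\in\mathcal F$ satisfy $P\phi(f)\le2\hat P\phi(f)+C(\Lambda\mathcal R_n^2\log^3n+b/n)$.

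**(F4)** (Gabrielov, 1968.) Let $\Psi(\eta,w)$ be analytic near the product of a compact interval and a closed ball. The number of isolated solutions of $\Psi(\eta,w)=v$ with $w$ in the ball is bounded uniformly in $\eta$ and $v$.

To *split* a neuron is to replace it by $r$ copies with outer weight $a/r$. This preserves $h$ and changes the neuron's contribution to $\Upsilon(w,x)$ into
$$r\sigma(u)^2+r^{-1}a^2\sigma'(u)^2(1+\|x\|^2).\tag{2}$$

### A.2 Randomized Tests

A family $\mathcal T$ *certifies* a pair of sets $(G,G')$ if some random $T\in\mathcal T$ contains each fixed point of $G$ with probability at least $2/3$, and each fixed point outside $G'$ with probability at most $1/3$.

**Lemma 1.** *Let $\mathcal T$ have entropy at most $H$, where $H\ge1$. With probability at least $1-\delta$, all certified pairs satisfy*
$$P(G'^{\,c})\le2\hat P(G^c)+C\,(H\log n+\log(1/\delta))/n.$$

*Proof.* The majority vote $T^*$ of $O(\log n)$ independent copies of $T$ errs with probability at most $1/n$ at each point of $G\cup G'^{\,c}$. Such votes form a family of entropy $O(H\log n)$. On the event (F1) for their complements, averaging over $T^*$ gives
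$$P(G'^{\,c})-\tfrac1n\le\mathbb E\,P(T^{*c})\le2\hat P(G^c)+\tfrac2n+C\,(H\log n+\log(4/\delta))/n.\qquad\square$$

The event does not depend on the pair, so the pair may be chosen after seeing the sample.

### A.3 Small Networks

Suppose $Z<\infty$, with zeros $t_l$ of orders $k_l$. Put
$$q_1(t)=\prod_l(t-t_l)^{k_l},\qquad q_2(t)=\prod_l(t-t_l)^{2k_l-1},\qquad D=\deg q_2,\qquad N=\binom{d+D}{D}.$$
Near the zeros $|\sigma|\asymp|q_1|$, and away from them $|\sigma|$ is bounded below. Hence
$$\min\{q_1^2,1\}\le C\sigma^2.\tag{3}$$

For large $n$ there is a piecewise polynomial $\bar\sigma$, of bounded degree and with at most $n^C$ pieces, such that
$$|\bar\sigma-\sigma|\le n^{-3}\min\{1,|q_2|\}\quad\text{wherever }|\sigma|\le n.\tag{4}$$
Within distance $n^{-4}$ of $t_l$, take the one-sided Taylor polynomials of degree $2k_l-1$. Elsewhere $|q_2|\ge n^{-C}$, so clip $\sigma$ to $[-n,n]$ and round it to a multiple of $n^{-C-3}$. Piecewise monotonicity bounds the number of pieces.

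Let $\mathcal S(K,Q)$ consist of the functions
$$g(x)=f(x)+\sum_{l\le K}\alpha_l\,\bar\sigma(\ell_l(x))+\sum_{l\le Q}\alpha'_l\,\mathbf 1\{\ell_{j(l)}(x)\in I_l\}.$$
Here $f$ is a polynomial of degree at most $D$, the functions $\ell_1,\dots,\ell_K$ are affine, the $I_l$ are intervals, $\alpha_l\in\mathbb R$ and $\alpha'_l\in\mathbb R\cup\{+\infty\}$. The value $+\infty$ serves to reject an input.

**Lemma 2.** *If $K,Q\le n$, the sets $\{(x,y):|g(x)-y|\le3\gamma/2\}$ with $g\in\mathcal S(K,Q)$ have entropy at most $C(N+Kd+Q)\log n$.*

*Proof.* The indices $j(l)$, the interval types and the infinite coefficients can be chosen in $(CK)^Q$ ways. There remain $O(N+Kd+Q)$ real parameters. On $2n$ given points, the signs of at most $n^C$ affine functions of the parameters fix every indicator and every piece of $\bar\sigma$. Given these signs, each finite value $g(x_i)$ is a polynomial of bounded degree in the parameters. Apply (F2) at both stages. $\square$

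The next two lemmas are proved in App. C.

**Lemma 3 (A Few Arbitrary Neurons).** *Let $n$ be large and $1\le k,s,\gamma^{-2}\le n$. Let $J$ be a set of at most $k$ neurons of a network $w$. There are a set $X_J\supseteq\{x:\Upsilon(w,x)\le s\}$ and a random $g\in\mathcal S(k,Ck^{3/2}\sqrt s/\gamma)$ such that $g=+\infty$ off $X_J$ and, for each $x\in X_J$,*
$$\Pr\Big(\Big|g(x)-\sum_{j\in J}a_j\sigma(u_j(x))\Big|>\gamma/4\Big)\le0.01.$$

**Lemma 4 (Energy Test).** *Let $Z=1$ and $1\le s\le n$. There are a constant $C_*\ge1$ and a family $\mathcal T_1$ of entropy at most $Csd\log^2n$ with the following property. For every network, with $A(x)=\sum_j\sigma(u_j(x))^2$, some random $T_1\in\mathcal T_1$ contains $x$ with probability at least $0.9$ if $A(x)\le s$, and at most $0.1$ if $A(x)>C_*s$.*

## B Main Proofs

### B.1 Lower Bounds: Proof of Thm. 1

Suppose $X$ is a set of $M$ points such that, for every $Y\subseteq X$, some network equals $0$ on $Y$, equals $1$ on $X\setminus Y$, and has $\Upsilon(w,x)\le B_\sigma$ on $Y$. Let $x$ be uniform on $X$, let $y=0$, and take $Y$ to be the set of training inputs. For $n\le M/2$ we obtain a flat interpolator with error at least $1/2$, so $n_\sigma\ge M/2$. We construct $X$ in each case.

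**Any activation.** Take $X=\{e_1,\dots,e_d\}$ and fix $t_1,t_2$ with $\sigma(t_1)\ne\sigma(t_2)$. Use the two-neuron network
$$\frac{\sigma\big(t_1+(t_2-t_1)\sum_{e_i\notin Y}\langle e_i,x\rangle\big)-\sigma(t_1)}{\sigma(t_2)-\sigma(t_1)}.$$

**The case $2\le Z<\infty$.** Take $X=\{e_i+e_j:i<j\}$, and write $x^i$ for the $i$-th coordinate of $x$. It suffices to represent each indicator $x^ix^j$ with an arbitrarily small contribution to $\Upsilon(w,x)$ at the other points of $X$.

If there are two distinct zeros, let $t_1<t_2$ be the largest two. The neuron $\sigma(t_1+(t_2-t_1)(x^i+x^j))$ is nonzero at $e_i+e_j$ and zero on the rest of $X$. After normalizing and splitting, its contribution on the rest of $X$ is $O(1/r)$ by (2).

Otherwise there is a zero $t_0$ of order $k\ge2$. Write $\varphi(z)=\sigma(t_0+\lambda z)$ and let $\lambda\downarrow0$. On $X$,
$$\varphi(1+x^i+x^j)-\varphi(1+x^i)-\varphi(1+x^j)+\varphi(1)=\big(\varphi(3)-2\varphi(2)+\varphi(1)\big)\,x^ix^j .$$
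The coefficient has order $\lambda^k$, because $3^k-2^{k+1}+1>0$. We therefore need outer weights $O(\lambda^{-k})$, while the activations are $O(\lambda^k)$ and the slopes are $O(\lambda^{k-1})$. With $r=\lceil\lambda^{-k-1}\rceil$, expression (2) is $O(\lambda^{k-1})\to0$.

**The case $Z=\infty$ with a vanishing end or unequal orders.** This case includes an interval of zeros, since $k_-\ne k_+$ at a finite endpoint of a maximal such interval. Let $X$ consist of $M$ equally spaced points on the unit circle. After a reflection of $\sigma$, one of two constructions applies to each $v\in X$.

- If $k_+<k_-$ at a zero $t_0$, put $u_v(x)=t_0+\lambda(\langle v,x\rangle-\cos(\pi/M))$ and let $\lambda\downarrow0$.
- If $\sigma(-\infty)=0$, fix $t_1$ with $\sigma(t_1)\neq0$ and put $u_v(x)=t_1-\lambda(1-\langle v,x\rangle)$. Since $\sigma'$ is integrable near $-\infty$, we can let $\lambda\to\infty$ along a sequence on which $\sigma'(u_v(x))\to0$ for all distinct $v,x\in X$.

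In both constructions $\rho=\sigma(u_v(v))$ is nonzero, and $|\rho|$ and $|\sigma'(u_v(v))|$ are bounded by a constant independent of $M$. For $x\ne v$ we have $\sigma(u_v(x))=o(|\rho|)$ and $\sigma'(u_v(x))=o(1)$.

The activation matrix is therefore $\rho(I+o(1))$, so any labels in $[0,1]$ are fit with $|a_v|\le2/|\rho|$. Split each neuron into $r=\lceil\rho^{-2}\rceil$ copies. Since $1\le r\rho^2\le C$, summing (2) gives $\Upsilon(w,x)\le C+o(1)$ on $X$.

**The remaining case $Z=\infty$.** Some zero $t_0$ has $k_-=k_+=k<\infty$, and its two series first differ in a degree $j\le2k-2$. For bounded $z$,
$$\sigma(t_0+\lambda z)=f_\lambda(z)+\alpha\lambda^jz_+^j+O(\lambda^{j+1}),$$
where $f_\lambda$ is a polynomial of degree at most $j$ and $\alpha\ne0$.

Take $X=\{(z/M)e_1:z=1,\dots,M\}$, and let $\Delta$ be the backward difference in $z$. For $b=0,\dots,M-1$, as $\lambda\downarrow0$,
$$\lambda^{-j}\Delta^{j+1}\sigma(t_0+\lambda(z-b))\to\alpha\,\Delta^{j+1}(z-b)_+^j .$$
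The limit is $0$ for $z\le b$ and $\alpha$ for $z=b+1$. These limits thus form an invertible triangular matrix.

Hence any bounded labels are fit by $O_M(1)$ neurons with outer weights $O_M(\lambda^{-j})$. With $r=\lceil\lambda^{-j-1}\rceil$, expression (2) is $O_M(\lambda^{2k-j-1})\to0$ at every point of $X$. $\square$

### B.2 Upper Bounds: Proof of Thms. 2 and 3

We may assume $C\Gamma\gamma^{-2}\le n$ for a large $C$, since otherwise Theorem 2 is trivial. This ensures the size conditions of Lemmas 2–4.

Fix a network $w$. Let $G$ be the set of training examples with $|h(w,x)-y|\le\gamma$ and $\Upsilon(w,x)\le s$, which we may assume nonempty. Let $G'=\{(x,y):|h(w,x)-y|\le2\gamma\}$. By Lemma 1, it suffices to certify $(G,G')$ by a fixed family of entropy at most $C\Gamma\gamma^{-2}\log^2n$.

**Case $Z=0$.** Here $|\sigma|$ is bounded below, so the width is at most $C\mu$. Apply Lemma 3 to all the neurons, and accept when $|g(x)-y|\le3\gamma/2$. Since $\mu\le s$, we have $Q\le C\mu s/\gamma$, and Lemma 2 gives the entropy bound.

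**Case $Z=1$.** Shift the biases so that the zero is at $0$. Choose $\tau>0$ such that $|\sigma'|$ is bounded below on $[-\tau,\tau]$. Outside this interval, $|\sigma|$ is bounded below.

Take $x_0$ with $\Upsilon(w,x_0)\le\mu$, and set $J=\{j:|u_j(x_0)|>\tau\}$. Then
$$|J|\le C\mu,\qquad V:=\sum_{j\notin J}a_j^2\le C\mu .$$
Let $g_1$ be the function that Lemma 3 provides for $J$.

Draw $k=\lceil C\mu s/\gamma^2\rceil$ independent indices $j\notin J$ with probabilities $a_j^2/V$. Let $g_2$ be the average of $(V/a_j)\bar\sigma(u_j)$ over the draws, with $g_2=0$ if $V=0$.

Suppose $A(x)\le C_*s$. By (3) and (4), $|\bar\sigma(u_j)-\sigma(u_j)|\le Cn^{-3}|\sigma(u_j)|$. By Cauchy–Schwarz, the mean of $g_2(x)$ is within $Cn^{-3}\sqrt{\mu s}\le\gamma/8$ of $\sum_{j\notin J}a_j\sigma(u_j(x))$. Its variance is at most $CVA(x)/k$. By Chebyshev's inequality, $g_2(x)$ is within $\gamma/4$ of that sum with probability at least $0.99$.

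Accept $(x,y)$ if $x\in T_1$ and $|g_1(x)+g_2(x)-y|\le3\gamma/2$. A point of $G$ is accepted with probability at least $0.88$. For a point outside $G'$ there are three possibilities.

- If $A(x)>C_*s$, it is accepted with probability at most $0.1$.
- If $x\notin X_J$, it is never accepted.
- Otherwise $|g_1+g_2-h|\le\gamma/2$ at $x$ with probability at least $0.98$, and then it is rejected.

Finally, $g_1+g_2\in\mathcal S(K,Q)$ with $K,Q\le C\mu s/\gamma^2$. Lemmas 2 and 4 give the entropy bound.

**Case $2\le Z<\infty$.** Every zero is balanced. Hermite interpolation therefore gives a polynomial $\pi$ of degree less than $D$ that agrees with both series at each $t_l$ through degree $2k_l-2$. For a small constant $\tau\in(0,1)$,
$$|\sigma|\le1\quad\text{and}\quad|\sigma-\pi|\le C|q_2|\le C'|\sigma\sigma'|\qquad\text{on }\{|q_1|\le\tau\}.\tag{5}$$

Let $\Phi(x)\in\mathbb R^N$ list the monomials of degree at most $D$. Among the inputs of $G$, choose $z_1,\dots,z_r$ so that the vectors $\Phi(z_b)$ form a basis of maximal volume for the span of the images of all these inputs. Put
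$$E=\Big\{x:\Phi(x)=\sum_b\lambda_b\Phi(z_b)\text{ for some }\lambda\in[-1,1]^r\Big\}.$$
By Cramer's rule, $E$ contains every input of $G$. Each such set is the preimage of an intersection of $2N$ half-spaces, so these sets have entropy at most $CN^2\log n$. For $x\in E$ and every polynomial $f$ of degree at most $D$,
$$|f(x)|\le\|f\|_*:=\sum_b|f(z_b)|.$$

Let $J=\{j:\|q_1(u_j)\|_*>\tau\}$. Each $j\in J$ has $\sum_b\min\{q_1(u_j(z_b))^2,1\}\ge\tau^2/N$. Since $\Upsilon(w,z_b)\le s$, inequality (3) gives $|J|\le CN^2s$. Let $g_1$ be the function that Lemma 3 provides for $J$.

For $j\notin J$, the bounds (5) apply to $u_j(x)$ throughout $E$. Put $\omega_j=|a_j|\,\|q_2(u_j)\|_*$. Then
$$\sum_{j\notin J}\omega_j\le C\sum_b\sum_j\big|a_j\sigma(u_j(z_b))\sigma'(u_j(z_b))\big|\le CNs .$$
By (4) and (5), on $E$ we have $|a_j(\bar\sigma-\pi)(u_j)|\le C\omega_j$ and
$$\sum_{j\notin J}a_j\sigma(u_j)=\sum_{j\notin J}a_j\pi(u_j)+\sum_{j\notin J}a_j(\bar\sigma-\pi)(u_j)+O(Ns/n^3).$$

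Keep the first sum on the right, which is a polynomial. Estimate the second without bias from $k=\lceil CN^2s^2/\gamma^2\rceil$ independent indices, drawn with probabilities proportional to $\omega_j$. Terms with $\omega_j=0$ vanish on $E$, and the variance there is at most $CN^2s^2/k$. The resulting function $g_2$ is within $\gamma/4$ of the left side with probability at least $0.99$, at each $x\in E$.

Accept $(x,y)$ if $x\in E$ and $|g_1(x)+g_2(x)-y|\le3\gamma/2$. As before, this certifies $(G,G')$. Here $K\le CN^2s^2/\gamma^2$ and $Q\le CN^3s^2/\gamma$. Since $d\le N\le Cd^{2Z}$, the entropy is at most $Cd^{6Z}s^2\gamma^{-2}\log n$. This proves Theorem 2.

**Proof of Thm. 3.** An interpolator with $\Upsilon(w)\le B$ has $\min_i\Upsilon(w,x_i)\le B$ and $\hat P(\Upsilon(w,x)>s)\le B/s$. Theorem 2 with $\mu=B$, $\gamma=\varepsilon/2$ and $s=4B/\varepsilon$ gives the upper bounds on $n_\sigma$. Theorem 1 gives the lower bounds.

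For (1), apply Theorem 2 with $\gamma/2$ in place of $\gamma$, with $\mu=B$, and with $s=\gamma\sqrt{n/(d\log^3n)}$. If $s<B$, then (1) is trivial. $\square$

### B.3 SGD: Proof of Thm. 4

The following lemma is proved in App. C.3.

**Lemma 5 (Limits of SGD Are Flat on Most Examples).** *There is an absolute constant $C_0$ such that, almost surely, any smooth interpolator $\bar w$ to which SGD converges satisfies*
$$\frac1n\sum_i\log\big(1+\eta\Upsilon(\bar w,x_i)\big)\le C_0.$$

Put $\mu=e^{C_0}/\eta$ and $s=\sqrt R/\eta$. We may assume $s\ge\mu$, since otherwise the theorem is trivial. Lemma 5 gives
$$\min_i\Upsilon(\bar w,x_i)\le\mu,\qquad \hat P(\Upsilon(\bar w,x)>s)\le2C_0/\log R.$$
Apply Theorem 2 with $\gamma/2$ in place of $\gamma$. The term containing $\Gamma$ is at most $C/\sqrt R\le C/\log R$. $\square$

### B.4 Homogeneous Activations: Proof of Thm. 5

After a reflection, $c'\ne0$. Norms $\|\cdot\|_q$ of functions are taken under $\hat P$, and $p=2c/(c+1)$. Define the rescaling-invariant quantities
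$$\omega_j=|a_j|\;\|\sigma(u_j)\|_2^{1/c}\;\big\|\sigma'(u_j)\sqrt{1+\|x\|^2}\big\|_2,\qquad\Omega(w)=\sum_j\omega_j .$$
We have $|\sigma|\le C|\sigma|^{1/c}|\sigma'|$ and $\frac1p=\frac1{2c}+\frac12$. Hölder's inequality therefore gives
$$C^{-1}|a_j|\,\|\sigma(u_j)\|_p\le\omega_j\le C|a_j|\,\|u_j\|_{2c}^c.\tag{6}$$

The next lemma rests on the rescaling computation of Vardhan et al. (2026).

**Lemma 6.** *Every network of width $m$ has $\Upsilon(w)\ge m^{1-p}\Omega(w)^p$. Conversely, suppose a network has at most $m/2$ neurons and $\Omega\le\Omega_0$, where $\Omega_0>0$. Then a network of width $m$ with $\Upsilon\le8m^{1-p}\Omega_0^p$ computes the same function.*

*Proof.* Neuron $j$ contributes two terms to $\Upsilon(w)$. Their geometric mean with weights $\frac1{c+1}$ and $\frac c{c+1}$ is $\omega_j^p$. So $\Upsilon(w)\ge\sum_j\omega_j^p\ge m^{1-p}\Omega(w)^p$.

For the converse, split neuron $j$ into $1+\lfloor m\omega_j/(2\Omega_0)\rfloor$ copies. There are at most $m$ copies in all, each with $\omega\le2\Omega_0/m$. The rescaling $(a,u)\mapsto(\lambda^{-c}a,\lambda u)$ multiplies the two terms by $\lambda^{2c}$ and $\lambda^{-2}$. It can therefore make both at most $(2\Omega_0/m)^p$. Pad with zero neurons. $\square$

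**Upper bound.** Let $c'c''\ne0$. By (6) and the inequalities of Jensen and Markov, the teacher has $\Omega\le CB$ with probability at least $0.99$. On this event, Lemma 6 shows that every $\kappa$-flattest interpolator has $\Omega(w)\le C\kappa B$. For $c=1$ it also gives $\Upsilon(w)\le C\kappa B$. Since then $Z=1$, bound (1) finishes that case.

Let $c>1$. By (6), we can rescale so that
$$\|u_j\|_{cp}\le1\ \text{ for all }j,\qquad\sum_j|a_j|\le W:=C\kappa B.$$
A neuron that vanishes on the sample is rescaled so that its outer weight is negligible.

For $L\ge1$, let $h_L$ be the network with every preactivation clipped to $[-2L,2L]$. Then
$$|h-h_L|\le C\sum_j|a_j|\,(|u_j|-L)_+^c,\qquad \hat P(|u_j|-L)_+^c\le L^{c-cp}.\tag{7}$$
The clipped activation has supremum and total variation $O(L^c)$, so it is a signed mixture of threshold functions of total weight $O(L^c)$. The functions $h_L$ thus lie in a fixed class of Rademacher complexity $O(WL^c\sqrt{d/n})$. By contraction and (7), with probability at least $0.99$, all these interpolators satisfy
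$$P\min\{1,|h_L-y|\}\le CW\big(L^{c-cp}+L^c\sqrt{d/n}\big).\tag{8}$$
It remains to bound $|h-h_L|$ on a set $E$ with $P(E^c)\le\varepsilon/2$.

*Suppose $1<c<2$.* Put $\alpha=\min\{2,cp\}>c$ and $V(x)=W^{-1}\sum_j|a_j||u_j(x)|^\alpha$, so that $\hat PV\le1$. Let $\xi_j$ be i.i.d. symmetric $\alpha$-stable variables. At each $x$, the affine function $\ell=\sum_j\xi_j(|a_j|/W)^{1/\alpha}u_j$ has the law of $V(x)^{1/\alpha}\xi_1$.

For suitable constants, the slab $\{|\ell|\le C's^{1/\alpha}\}$ therefore certifies $(\{V\le s\},\{V\le Cs\})$. Take $s=8/\varepsilon$ and $E=\{V\le Cs\}$. By Lemma 1, with probability at least $0.99$, for all these networks,
$$P(E^c)\le\varepsilon/4+Cd\log^2n/n,\qquad |h-h_L|\le CWL^{c-\alpha}/\varepsilon\ \text{ on }E.\tag{9}$$

*Suppose $c\ge2$.* Divide the sample into halves $S_1,S_2$, with $|S_1|=n_1$. Put $\rho^2=400(d+1)/\varepsilon$, which we may assume is at most $n_1$, and
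$$E=\{x:|u(x)|\le\rho\|u\|_{L_2(S_1)}\text{ for all affine }u\}.$$
Adjoin a fresh input $x$ to $S_1$. The leverage scores $\sup_uu(z)^2/\sum_{z'}u(z')^2$ of these $n_1+1$ points sum to at most $d+1$. If $x\notin E$, its score exceeds $\rho^2/(n_1+\rho^2)$. Exchangeability gives $\mathbb E\,P(E^c)\le2(d+1)/\rho^2$. So $P(E^c)\le\varepsilon/2$ with probability at least $0.99$.

Condition on $S_1$. The linear class $\{u\mathbf 1_E:\|u\|_{L_2(S_1)}\le2\}$ contains every $u_j\mathbf 1_E$, because $cp\ge2$. It is bounded by $2\rho$ and has worst-case Rademacher complexity $O(\rho/\sqrt n)$.

The function $(|t|-L)_+^c$ on $[-2\rho,2\rho]$ extends to a function satisfying (F3) with $\Lambda\le C\rho^{c-2}$ and $b\le C\rho^c$. Apply (F3) on $S_2$ and use (7). With probability at least $0.99$,
$$P\big(\mathbf 1_E|h-h_L|\big)\le CW\big(L^{c-cp}+\rho^c\log^3n/n\big).\tag{10}$$

In both cases, first take $L$ to be a large power of $W/\varepsilon$, and then take $n\ge(W/\varepsilon)^Cd^\beta\log^3d$. Bounds (8)–(10) give $P(E^c)\le\varepsilon/2$ and $P(\mathbf 1_E\min\{1,|h-y|\})\le\varepsilon^2/2$. Markov's inequality yields $\operatorname{err}_\varepsilon(w)\le\varepsilon$.

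**Lower bounds.** Take the one-neuron teacher $y\equiv1$. By (6), every interpolator has $\Omega\ge1/C$. By Lemma 6, it therefore suffices to find a network $g$ with $\Omega(g)\le C$ that vanishes on the sample and has $|g|\ge1$ on half of the distribution. Indeed, at a large enough width, $1+g$ is then computed by an $O(1)$-flattest interpolator.

If $c''=0$, let $x$ be uniform on $2n$ equally spaced points of the circle. For each unseen $v$, use a multiple of $\sigma(\langle v,x\rangle-\cos(\pi/(2n)))$. These neurons vanish on the sample, so $\Omega(g)=0$. Hence $n^\star_\sigma=\infty$.

If $n\le d/2$, let $x$ be uniform on the coordinate vectors. One neuron, applied to the sum of the unseen coordinates, again gives $\Omega(g)=0$. This proves the lower bound for $c\le2$.

Let $c>2$. A random choice gives $2n$ unit vectors with pairwise inner products at most $\chi=\sqrt{C\log n/d}$ in absolute value. Let $x$ be uniform on them. If $n\le C^{-1}(d/\log d)^{c/2}$, then $n\chi^c$ is at most a small constant.

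The matrix $(\sigma(\langle v,x\rangle))_{x,v}$ equals $c'I+H$ with $\|H\|_F\le Cn\chi^c\le|c'|/2$. Let $z$ be $0$ at the seen points and $\pm1$ at the others. Averaging over the signs shows that they can be chosen with $\|Hz\|\le\|H\|_F$. The solution of $(c'I+H)a=z$ is then $a=z/c'+e$ with $\|e\|\le C$. Put $g(x)=\sum_va_v\sigma(\langle v,x\rangle)$.

By (6), each unseen $v$ has $\omega_v\le C\chi^c$. A vector $v$ seen $n_v\ge1$ times has $\omega_v\le C|e_v|\sqrt{n_v/n}$. By Cauchy–Schwarz, $\Omega(g)\le Cn\chi^c+C\|e\|\le C$. $\square$

## C Technical Tools and Missing Proofs

### C.1 Proof of Lem. 3

There are a finite set $\mathcal V\subset\mathbb R$ and a constant $C_1$ such that
$$|\sigma'(t)|\le1/C_1\quad\Longrightarrow\quad\operatorname{dist}(\sigma(t),\mathcal V)\le C_1|\sigma'(t)|.\tag{11}$$
Near a saturating end this holds by Assumption 1, once the limit is put in $\mathcal V$. Near a linear end it is vacuous. On a constant piece, put the constant in $\mathcal V$.

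On the remaining compact pieces, $\sigma'$ has finitely many zeros $t_0$, including one-sided ones. Near each, the power series gives $|\sigma(t)-\sigma(t_0)|\le C|\sigma'(t)|$, and we put $\sigma(t_0)$ in $\mathcal V$. Elsewhere $|\sigma'|$ is bounded below. This proves (11).

Treat each $j\in J$ in one of two ways.

- If $|a_j|\le C_1\sqrt s$, require $|\sigma(u_j(x))|\le\sqrt s$, and use the term $a_j\bar\sigma(u_j)$.
- Otherwise, require $\operatorname{dist}(a_j\sigma(u_j(x)),a_j\mathcal V)\le C_1\sqrt s$, and use the term $\lambda\lfloor a_j\sigma(u_j)/\lambda+U_j\rfloor$. Here $\lambda=\gamma/(80\sqrt k)$, and the $U_j$ are independent and uniform on $[0,1]$.

Let $X_J$ be the set where all requirements hold. Let $g$ be the sum of the terms on $X_J$, and $+\infty$ elsewhere. By (11), $X_J$ contains every $x$ with $\Upsilon(w,x)\le s$.

By (4), the terms of the first kind have total error at most $C_1k\sqrt s/n^3\le\gamma/8$. The errors of the second kind are independent, centered and at most $\lambda$ in size. By Chebyshev's inequality, their sum exceeds $\gamma/8$ in absolute value with probability at most $0.01$.

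By piecewise monotonicity, each requirement confines $u_j$ to $O(1)$ intervals. On them, a term of the second kind is a step function of $u_j$ with $O(\sqrt s/\lambda)$ steps. Thus $Q\le Ck^{3/2}\sqrt s/\gamma$. $\square$

### C.2 Proof of Lem. 4

Place the zero at $0$. Let $\iota_\pm$ be $1$ if the end $\pm\infty$ is linear, and $0$ otherwise. Then
$$\sigma(t)^2\asymp\psi(t):=\min\{t^2,1\}+\iota_+t_+^2+\iota_-t_-^2 .$$
After multiplying $s$ by a constant, it suffices to prove the lemma with $\sum_j\psi(u_j(x))$ in place of $A(x)$. We fix $x$ for the analysis and write $u_j=u_j(x)$. The construction itself does not depend on $x$.

**The sketch.** Put $K_1=\lceil4s\rceil$ and $K_2=3\cdot10^5K_1$. Assign the neurons independently and uniformly to $K_1$ buckets, and again to $K_2$ buckets. For a bucket $I$, let
$$\nu_2=\sum_{j\in I}u_j^2,\qquad\nu_3=\sum_{j\in I}u_j^3.$$

Let $\xi_j$ be i.i.d. two-point variables with mean $0$ and with second and third moments equal to $1$. The affine function $\ell=\sum_{j\in I}\xi_ju_j$ satisfies
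$$\mathbb E\ell^2=\nu_2,\qquad\mathbb E\ell^3=\nu_3,\qquad\mathbb E\ell^4\le C\nu_2^2,\qquad\mathbb E\ell^6\le C\nu_2^3.$$
Take medians of means over $O(\log 2s)$ independent copies per bucket. With probability at least $0.99$, the resulting estimates satisfy, in all buckets,
$$|\hat\nu_2-\nu_2|\le0.01\nu_2,\qquad|\hat\nu_3-\nu_3|\le0.01\nu_2^{3/2}.\tag{12}$$

**The test.** Reject $x$ if either of the following holds.

1. More than half of the $K_1$ buckets have $\hat\nu_2>1$.
2. For a sign $\pm$ with $\iota_\pm=1$, the sum of $\hat\nu_2$ over those of the $K_2$ buckets with $\pm\hat\nu_3\ge\frac12\hat\nu_2^{3/2}$ exceeds $2s$.

**Small energy is accepted.** Suppose $\sum_j\psi(u_j)\le s$ and (12) holds. Put $W_0=\sum_j\min\{u_j^2,1\}$. The sum of $\min\{\nu_2,1\}$ over the $K_1$ buckets is at most $W_0\le s$. So at most $1.01s$ of them have $\hat\nu_2>1$, and rule 1 does not reject.

A bucket counted in rule 2 has $\pm\nu_3\ge0.48\,\nu_2^{3/2}$. Since $\pm\nu_3\le(\sum_{j\in I}(u_j)_\pm^2)^{3/2}$, it has $\hat\nu_2\le2\sum_{j\in I}(u_j)_\pm^2$. Summing over buckets shows that rule 2 does not reject.

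**Large energy is rejected.** First suppose $W_0\ge300K_1$. In each of the $K_1$ buckets, $\sum_{j\in I}\min\{u_j^2,1\}$ has mean at least $300$ and variance at most its mean. It is therefore below $2$ with probability at most $0.005$. By Markov's inequality, with probability at least $0.99$, more than half of the buckets have $\nu_2\ge2$. Given (12), rule 1 then rejects.

Now suppose $W_0<300K_1$. Put $W_\pm=\sum_{j:\,\pm u_j\ge10}u_j^2$. We have
$$\sum_j\psi(u_j)\le101W_0+\iota_+W_++\iota_-W_- .$$
If the left side exceeds $C_*s$ for a large $C_*$, then one sign, say $+$, has $\iota_+=1$ and $W_+\ge5s$.

Call $j$ *isolated* if the other neurons in its second bucket have $\sum u^2<1$. By Markov's inequality, this fails with probability at most $W_0/K_2\le0.001$. By Markov's inequality again, the isolated neurons carry at least half of $W_+$ with probability at least $0.998$.

Isolated neurons with $u_j\ge10$ lie in distinct buckets. Each such bucket has $\nu_2\le1.01u_j^2$ and $\nu_3\ge u_j^3-1\ge0.98\,\nu_2^{3/2}$. Given (12), rule 2 counts all these buckets. Their estimates sum to at least $0.99\cdot2.5s>2s$, so rule 2 rejects.

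**Entropy.** The test is determined by $O(s\log2s)$ affine functions, and so by $O(sd\log n)$ real parameters. On $2n$ points, three successive rounds of sign conditions determine its outcomes. The first selects the medians. The second fixes the signs of $\hat\nu_2-1$, $\hat\nu_3$ and $4\hat\nu_3^2-\hat\nu_2^3$. The third compares the sums in rule 2 with $2s$. Each round involves at most $n^C$ polynomials of degree at most $6$. By (F2), the entropy is at most $Csd\log^2n$. $\square$

### C.3 Proof of Lem. 5

Let $f_i(w)=\frac12(h(w,x_i)-y_i)^2$ and $\Psi_{i,\eta'}(w)=w-\eta'\nabla f_i(w)$. These maps are analytic off a closed null set. At each $w$ off that set, $\det(I-\eta'\nabla^2f_i(w))$ vanishes for only finitely many $\eta'$. By Fubini's theorem, for almost every $\eta'$ the Jacobian of $\Psi_{i,\eta'}$ is nonzero almost everywhere, so preimages of null sets are null. Hence every $w_t$ has a density, and it is independent of the later steps.

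Fix a smooth interpolator $\bar w$. Put $s_i=\Upsilon(\bar w,x_i)$, and suppose $\frac1n\sum_i\log(1+\eta s_i)>C_0$. We find a ball $U$ around $\bar w$ that SGD almost surely leaves, from almost every starting point. Countably many such open balls cover all such interpolators, so this proves the lemma.

**One step.** The eigenvalues of $\nabla^2f_i(\bar w)$ are $s_i,0,\dots,0$. If $U$ is small, then for $w\in U$ and $\eta'\le\eta$, the top eigenvalue $\lambda_i(w)$ satisfies
$$\eta|\lambda_i(w)-s_i|\le\tfrac12,\qquad|\det D\Psi_{i,\eta'}(w)|\ge\tfrac12|1-\eta'\lambda_i(w)|.$$
For $\xi$ uniform on $[\frac12,1]$, the mean of $|1-\xi z|^{-1/2}$ is at most $\sqrt2$ if $|z|\le\frac12$, and at most $4/\sqrt z$ if $z\ge\frac12$. So there is an absolute constant $C_1$ with
$$\mathbb E_{\eta'}\,|\det D\Psi_{i,\eta'}(w)|^{-1/2}\le C_1(1+\eta s_i)^{-1/2}\qquad(w\in U).\tag{13}$$

By (F4), every point has at most $K$ preimages in $U$ at which the Jacobian is nonzero, uniformly over the steps. The same $K\ge1$ works when $U$ shrinks. Choose $\tau\in(0,\frac12)$ with $8\tau\log K\le1$, and shrink $U$ until $\eta\|\nabla^2f_i(w)-\nabla^2f_i(\bar w)\|<\tau$ on it for all $i$.

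If $|1-\eta's_i|>\tau$, the smallest singular value of $D\Psi_{i,\eta'}(\bar w)$ exceeds $\tau$, so $\Psi_{i,\eta'}$ is injective on $U$. The opposite event has probability at most $8\tau$. Let $K_t=K$ if that event occurs at step $t$, and $K_t=1$ otherwise. Then the $K_t$ are i.i.d. with $\mathbb E\log K_t\le1$.

**Many steps.** Let $A_T$ be the set of starting points whose iterates stay in $U$ through time $T$. Let $J_T$ be the absolute Jacobian of the first $T$ steps, and put $\Pi_T=\prod_{t<T}(1+\eta s_{i_t})$.

For each step sequence, the area formula gives
$$\int_{A_T}J_T\le\operatorname{vol}(U)\prod_{t<T}K_t.$$
For each starting point, iterating (13) gives
$$\mathbb E\big[\mathbf 1_{A_T}(\Pi_T/J_T)^{1/2}\big]\le C_1^T .$$

Apply Markov's inequality and the Borel–Cantelli lemma to both bounds. For almost every pair of a starting point and a step sequence whose trajectory never leaves $U$, and for all large $T$,
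$$\Pi_T\,(2C_1)^{-2T}\le J_T\le2^T\prod_{t<T}K_t .$$
If such pairs had positive measure, the law of large numbers would give
$$\frac1n\sum_i\log(1+\eta s_i)\le1+\log(8C_1^2).$$
Taking $C_0=1+\log(8C_1^2)$ gives a contradiction. $\square$
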